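# The Value of Width in Deep Gaussian Processes: An Isometric Embedding Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A Deep Gaussian process (Deep GP) is a universal approximator at every width, and it collapses to a shallow GP as its width grows. This suggests that one or two hidden units should be enough. We show that they are not, and we determine how many are. Consider a two-layer Deep GP of width $H$ with a Matérn output layer, fit to $N$ observations of a wider Deep GP in $d$ dimensions. Its cumulative deficit in test log likelihood is $N^{1-4k/d+o(1)}$ when $m_k\le H<m_{k+1}$ and $4k<d$. Here $m_k$ is the dimension needed for an isometric embedding of order $k$, with $m_1=d(d+1)/2$. The lower bound holds on every input cube and for every smooth hidden kernel. The matching upper bound holds on sufficiently small cubes with a rational quadratic hidden kernel. Thus *width helps in steps, up to an explicit width that is exponential in $d$*. A model of that width nearly matches the teacher, however wide or deep the teacher is. Far beyond it, the deficit grows with width until it is of order $N$.

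## 1 Introduction

Adding units to a neural network changes both the functions it can represent and the functions it prefers. Pleiss and Cunningham [1] separate these effects by studying Deep GP [2], whose layers have infinite capacity at any width. They prove that wide Deep GP converge to shallow GP, and they find that widths 1 and 2 give the best test log likelihood on small regression datasets. Their results suggest that width has nothing to offer once capacity is taken care of.

A limit theorem does not rank finite widths, however, and universality does not say how much data a model needs. This leaves a basic question open: *how many hidden units does a model of infinite capacity need in order to predict well?*

We answer it in a teacher–student setting. The output layer of a Deep GP sees the hidden layer only through distances between features, so a student predicts well when it can reproduce the teacher's distances between nearby inputs. This is an isometric embedding problem, in which width is the dimension of the ambient space. The first threshold turns out to be the Janet–Cartan dimension $d(d+1)/2$. When $d>4$, the data also reveal how the teacher's feature manifold bends, and further thresholds appear.

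We prove three results. Below each threshold, the full Bayesian posterior pays a polynomial price (Thm. 1). On small input regions, both the thresholds and the exponents are exact (Thm. 2). Excess width has a cost of order at least $\min(H,N)$ (Thm. 3). The resulting curve is U-shaped, as in [1]. However, it first reaches its floor at a width of roughly $2.6^d$.

## 2 Setup

### 2.1 Related Work

**Statistical theory of Deep GP.** Contraction rates are known for constrained or rescaled Deep GP whose hidden dimensions accommodate a compositional target [3, 4], and convergence rates are known for Sobolev targets [5]. Giordano et al. [6] prove lower bounds for shallow GP. To our knowledge, no previous work identifies the exact finite widths at which the performance of a Deep GP changes.

**The cost of large width.** Large deviation analyses show that atypical kernels become expensive in wide Bayesian networks [7], and scaling arguments relate this to sample complexity [8]. Thm. 3 uses the same mechanism.

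**Spatial statistics.** Two-layer Deep GP are closely related to deformation and dimension expansion models [9, 10]. Perrin and Meiring [11] show that $2d$ dimensions suffice to make a field stationary when the outer covariance can be chosen freely. Our outer covariance is fixed and isotropic. Anderes [12] uses high-order increments to show that the second irregular term of a stationary Matérn covariance can be estimated when $d>4$. We borrow these increments, and our exponent $4/d$ has the same origin.

**Isometric embeddings.** Analytic metrics embed locally in dimension $d(d+1)/2$ by the Janet–Cartan theorem, and counting Taylor coefficients shows that this is optimal [13]. Ryzhkov [14] proves immersion theorems for higher-order Riemannian geometries. We claim no novelty for Lemmas 1 and 2 as geometry, but we prove the exact versions that we need. Our contribution is to show that these dimensions govern Bayesian prediction.

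### 2.2 Students, Teachers, and Regret

The inputs form a regular grid $X$ of $N$ points in $\Omega=[0,\rho]^d$, with spacing $h\asymp N^{-1/d}$. The output layer is a centered GP with an isotropic Matérn covariance $\kappa$ of smoothness $\nu\in\{\frac12,\frac32,\dots\}$. Given a feature map $F$, define
$$D_F(x,y)=|F(x)-F(y)|^2,\qquad K_F=\big[\kappa\big(\sqrt{D_F(x,y)}\big)\big]_{x,y\in X}.$$
The observations $Y$ then have law $P_F=\mathcal N(0,\Sigma_F)$, where $\Sigma_F=K_F+\sigma^2I$. We allow any noise level $0\le\sigma\le h^\nu$. This covers noiseless data, as well as fixed noise with order $h^{-2\nu}$ replicates per input.

**The student** of width $H$ has features $F=H^{-1/2}(f^{(1)},\dots,f^{(H)})$, which is the scaling used in [1]. The $f^{(i)}$ are i.i.d. centered stationary GP. We call their kernel *smooth* if its spectral density is positive and has moments of all orders. The RBF and rational quadratic kernels are smooth. Write $\pi_H$ for the law of $F$ and $P^{(H)}=\int P_F\,d\pi_H$. The limiting GP, $H=\infty$, replaces $D_F$ by its mean $D_\infty$.

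**The teacher** is a random real-analytic map $\Phi:\mathbb R^d\to\mathbb R^{H_0}$, $H_0\ge d$, whose Taylor coefficients at $0$ have a joint density up to every order. One example is a hidden layer with an RBF or rational quadratic kernel. Another is any composition of such layers with widths at least $d$, since composing with an immersion acts surjectively on Taylor coefficients. The teacher may therefore have any depth.

**The regret** is the expected cumulative deficit in test log likelihood, relative to an oracle that knows $\Phi$:
$$R_N(H)=\mathrm{KL}\big(P_\Phi\,\|\,P^{(H)}\big)=\sum_{i=1}^N\mathbb E_{P_\Phi}\log\frac{p_\Phi(Y_i\mid Y_{<i})}{p^{(H)}(Y_i\mid Y_{<i})}.$$
"Almost surely" refers to the draw of $\Phi$. All bounds are for large $N$. Positive constants $c,C$ may depend on $\Phi$, $\rho$ and the other fixed parameters.

### 2.3 An Embedding Perspective on Width

The function $v\mapsto D_F(z+v/2,z-v/2)$ is even. Let $Q_j^F(z;v)$ be the term of degree $2j$ in its Taylor expansion. Then $Q_1^F$ is the Riemannian metric induced by $F$, and the later terms describe bending.

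We say that $F$ and $\Phi$ are *isometric to order $k$* if $Q_j^F=Q_j^\Phi$ for $j\le k$. Equivalently, $D_F-D_\Phi=O(|x-y|^{2k+2})$. For $k\ge1$, this is a system of
$$m_k=\sum_{j=1}^k\binom{d+2j-1}{2j}$$
differential equations in $H$ unknown functions. We also set $m_0=d$. With too few unknowns, the system fails by a margin that is uniform over all $F$.

**Lemma 1.** *Let $k\ge1$ and $H<\min(H_0,m_k)$. There is $J=J(d,k,H)$ such that, almost surely, for some $c>0$, all $z$ near $0$, and all $C^{J+2k}$ maps $F$ into $\mathbb R^H$,*
$$\max_{j\le k,\ |\alpha|\le J}\big|\partial_z^\alpha(Q_j^F-Q_j^\Phi)(z;\cdot)\big|\ge c.$$

*Proof.* The derivatives $\partial_z^\alpha Q_j^F(z;\cdot)$ form a point in a vector space $E$ of dimension $m_k\binom{J+d}{d}$. This point is a fixed polynomial function of $H\binom{J+2k+d}{d}$ derivatives of $F$. Let $T_H\subset E$ be the image of that function, and let $V$ be the common zero set of the polynomials vanishing on $T_H$. Since $H<m_k$, we have $V\ne E$ for large $J$.

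We show that $T_{H+1}\not\subset V$ by the standard argument for secant varieties. Squared distances add over coordinates, so $T_{H+1}=T_H+T_1$. If $T_{H+1}\subset V$, then $V+T_1\subset V$, and so $V$ contains the convex cone $\bigcup_mT_m$.

This cone spans $E$. Indeed, every point of $E$ comes from a symmetric polynomial $W(x,y)$ that vanishes on the diagonal. Writing $W=\sum_i\pm g_i(x)g_i(y)$ gives $-2W=\sum_i\pm(g_i(x)-g_i(y))^2$. The cone therefore has interior points, which contradicts $V\ne E$.

So some polynomial vanishes on $T_H$ but not identically on $T_{H_0}$. Almost surely, the teacher's point at $z=0$ lies outside its zero set. By continuity, it stays a positive distance from that set for $z$ near $0$. ∎

Conversely, $m_k$ unknowns suffice locally.

**Lemma 2.** *Let $k\ge1$ and $H_0\ge m_k$. Almost surely, there is an analytic map from a neighborhood of $0$ into $\mathbb R^{m_k}$ that is isometric to $\Phi$ to order $k$.*

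(See Appx. D for proof.)

## 3 Narrow Deep GP Cannot Match Wider Teachers

A student that is isometric only to order $k$ makes a relative error of about $h^{2k}$ in the distances between neighboring inputs. One expects each observation to cost the square of this error, for a total of $Nh^{4k}\asymp N^{1-4k/d}$. Our first theorem shows that the posterior cannot avoid this cost.

**Theorem 1.** *Let the hidden kernel be smooth, let $0\le 4k<d$, and let $H<\min(H_0,m_{k+1})$. Almost surely, for every $\rho>0$,*
$$R_N(H)\ge N^{1-4k/d-o(1)}.$$

(See Appx. B for proof.)

The theorem concerns the unconstrained prior. As $N$ grows, the posterior may use feature maps that fold, degenerate, or stretch by a power of $N$. The proof shows that any such map that fits the data must be bi-Lipschitz on some cube of side $N^{-o(1)}$. On that cube, Lemma 1 forces an error that the data can detect.

## 4 The Benefits of Width Arrive in Steps

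**Theorem 2.** *Let the hidden kernel be rational quadratic, and let $k\ge0$ and $\epsilon>0$. Almost surely, there is $\rho_0>0$ such that for $\rho\le\rho_0$ and all finite $H\ge\min(H_0,m_k)$,*
$$R_N(H)\le C\big(N^{1-4k/d}+HN^\epsilon\big),$$
*where $C$ does not depend on $H$ or $N$.*

(See Appx. C for proof.) Combining Thms. 1 and 2 gives our main result.

**Corollary 1.** *Let the hidden kernel be rational quadratic, and fix $H$ and $\epsilon>0$. Almost surely, the following hold for all sufficiently small $\rho$.*

1. *If $m_k\le H<\min(H_0,m_{k+1})$ and $4k<d$, then*
$$\lim_{N\to\infty}\frac{\log R_N(H)}{\log N}=1-\frac{4k}{d}.$$
2. *If $H\ge H^\star:=m_{\lceil d/4\rceil}$, then $R_N(H)\le CN^\epsilon$, whatever the width and depth of the teacher.*

The width $H^\star$ is the smallest with the second property. Below it, Thm. 1 gives regret at least $N^{1/d-o(1)}$ against almost every wider teacher. For $d\le4$ we have $H^\star=d(d+1)/2$. In general, Stirling's formula gives $H^\star=(3\sqrt3/2)^{d+o(d)}$.

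**Example.** For $d=8$ and a teacher of width at least $366$:

| Student width | Regret |
|---|---|
| $8$ to $35$ | $N^{1+o(1)}$ |
| $36$ to $365$ | $N^{1/2+o(1)}$ |
| any fixed width $\ge366$ | $O(N^\epsilon)$ |

**Large input regions.** Two conclusions hold without restricting $\rho$.

**Proposition 1.** *Let $\rho>0$ be arbitrary. The following hold almost surely on the event that $\Phi$ embeds $\Omega$.*

1. *If the hidden kernel is RBF or rational quadratic and $\Phi\sim\pi_{H_0}$, then $R_N(H_0)\le N^{o(1)}$.*
2. *Fix $H$ and $\epsilon>0$, and let the hidden kernel be Matérn of sufficiently high smoothness. Then Thm. 1 holds with $\epsilon$ in place of $o(1)$. If $H\ge d(d+5)/2+5$, then $R_N(H)\le C(N^{1-4/d}+N^\epsilon)$.*

(See Appx. C for proof.) By the first part and Thm. 1, if $H_0\le H^\star$, then *removing a single unit from the correct model raises its regret from subpolynomial to polynomial*. By the second part, the first step occurs at width $d^2/2+O(d)$ on every cube.

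## 5 Excess Width Undoes These Benefits

**Theorem 3.** *Let the hidden kernel be smooth. Almost surely, for every $\rho>0$, there are $c,C>0$ such that for all $1\le H\le\infty$,*
$$R_N(H)\ge c\min(H,N)-C.$$

(See Appx. B for proof.)

In the setting of Thm. 2, a width $H\asymp N^\theta$ with $0<\theta\le1$ therefore has regret between $cN^\theta$ and $CN^{\theta+\epsilon}$. The limiting GP loses at least a constant amount of log likelihood per observation. Its exponent is no better than that of a model of width $d$.

## 6 Discussion

Width has a value that is separate from capacity: it determines which local geometries the learned kernel can have. This value is exhausted at a width that depends only on the input dimension. Our results thus confirm the warning of [1] about very wide models, while showing that infinite capacity does not make very narrow models sufficient.

The results are asymptotic in $N$ with $d$ fixed, and they concern gridded data with little noise. They do not conflict with the small-data experiments of [1], whose RBF output layers we do not cover. Regret is also a fine measure. After the first step, the deficit per observation tends to zero, and further width improves the rate at which it does so.

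Two questions remain. The exact thresholds on large regions would seem to require optimal global embedding theorems of higher order. Also, our students have two layers, and we do not know whether a deeper student can trade depth for these hidden units.

## A Standard Facts

We write $\mathsf H^s$ for Sobolev spaces and $\partial^n$ for any derivative of order $n$.

**(F1)** For half-integer $\nu$, we have $\kappa(\sqrt u)=\kappa_{\rm e}(u)+\kappa_{\rm o}(u)$ with $\kappa_{\rm o}(u)=u^\nu\beta(u)$. Here $\kappa_{\rm e}$ and $\beta$ are entire and $\beta(0)\ne0$. The reproducing kernel Hilbert space (RKHS) of $\kappa$ on $\mathbb R^m$ is $\mathsf H^{\nu+m/2}$.

**(F2)** For $r\le1$, the Matérn Gram matrix of $r$-separated points in $\mathbb R^m$ is at least $cr^{2\nu}I$. Indeed, disjoint bump functions interpolate any vector $v$ with squared RKHS norm at most $Cr^{-2\nu}|v|^2$.

**(F3)** Within distance $r$ of a point, a Matérn process differs from its mean-square Taylor polynomial of degree $\lfloor\nu\rfloor$ by a remainder of variance at most $Cr^{2\nu}$. This follows from its spectral density being of order $(1+|\xi|)^{-2\nu-m}$.

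**(F4)** Let $\mathcal A=-\log\int\sqrt{pp'}$ be the Bhattacharyya distance. It satisfies $\mathrm{KL}\ge2\mathcal A$, and passing to a statistic cannot increase it. For centered Gaussians, with $\lambda_i$ the eigenvalues of $\Sigma^{-1}\Sigma'$,
$$\mathcal A=-\frac14\sum_i\log\Big(1-\Big(\frac{\lambda_i-1}{\lambda_i+1}\Big)^2\Big)\ge\frac{\|\Sigma-\Sigma'\|_{\rm HS}^2}{4\|\Sigma+\Sigma'\|_{\rm op}^2}.$$

**(F5)** On an $m$-dimensional cube, a $C^s$ ball of radius $M$ is covered by $\exp(C(M/\delta)^{m/(s-n)})$ balls of radius $\delta$ in $C^n$, for $n<s$ and $\delta\le M$ (Kolmogorov–Tikhomirov). Consequently, a centered Gaussian element $f$ of $C^s(\Omega)$ satisfies
$$-\log\Pr(\|f\|_{C^n}\le\delta)\le C\delta^{-d/(s-n)}\qquad(\delta\le1).$$
To see this, cover a $C^s$ ball of probability at least $1/2$ and apply Anderson's inequality.

**(F6)** If a set $E$ fills at least a fixed fraction of a cube $B$ of side $\ell$, then for $n\le s$,
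$$\sup_B|\partial^n\psi|\le C\Big(\ell^{-n}\sup_E|\psi|+\ell^{s-n}\|\psi\|_{C^s}\Big).$$
This is Taylor's theorem combined with the Remez and Markov inequalities for polynomials.

## B Proofs of Theorems 1 and 3

Adding noise can only reduce the regret, so we take $\sigma=h^\nu$. Write $\mathcal A(F)$ for the Bhattacharyya distance between $P_F$ and $P_\Phi$. Almost surely, $\Phi$ is an immersion at $0$. Fix a small cube $\Omega_0\subset\Omega$ at the origin on which $|\Phi(x)-\Phi(y)|\ge\lambda|x-y|$ for some $\lambda>0$. For Thm. 1, take it small enough that Lemma 1 holds on it at order $k+1$.

### B.1 Feature Maps That Fit the Data Are Somewhere Regular

In this subsection $H$ is fixed.

**Lemma 3.** *There are $a\in(0,1)$ and $C$ with the following property. Let $S\subset X$, let $h/a\le r\le1$, and let $(G,G')$ be $(F,\Phi)$ or $(\Phi,F)$. If the points $G(x)$, $x\in S$, are $r$-separated and $G'(S)$ is covered by $m$ balls of radius $ar$, then*
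$$|S|\le C\big(m+\mathcal A(F)\big).$$

*Proof.* By (F2), $\Sigma_G\succeq cr^{2\nu}I$ on $\mathbb R^S$. Assign each point of $S$ to one ball. Consider the vectors in $\mathbb R^S$ that annihilate, on each ball separately, all polynomials in $G'(x)$ of degree at most $\lfloor\nu\rfloor$. They form a subspace of codimension at most $Cm$.

On this subspace, $\Sigma_{G'}$ agrees with the covariance of the Taylor remainders plus noise. By (F3), that covariance has trace at most $C|S|(ar)^{2\nu}$. At most half of its eigenvalues exceed $2C(ar)^{2\nu}$, which is below $cr^{2\nu}/2$ for small $a$.

Hence $\Sigma_{G'}\preceq\frac12\Sigma_G$ on a subspace of dimension at least $|S|/2-Cm$. By the min–max principle, that many eigenvalues in (F4) are at most $1/2$. Each contributes at least a constant to $\mathcal A(F)$. ∎

**Lemma 4.** *Let $\ell=h^\epsilon$ with $0<\epsilon<1$, and fix $s\ge2$ such that $N\ell^{s-1}\le1$. There is $c_0>0$ with the following property. If $\|F\|_{C^s}\le N$ and $\mathcal A(F)\le c_0N\ell^d$, then on some cube $B\subset\Omega_0$ of side $\asymp\ell$,*
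$$|F(x)-F(y)|\ge c|x-y|,\qquad|\partial^nF|\le C\ell^{1-n}\quad(1\le n\le s).$$

*Proof.* Let $r=Th$ and $r_1=a\lambda r$, for an integer constant $T\ge1/(a^2\lambda)$ chosen below. Note that $\mathcal A(F)=o(r^{-d})$.

*Step 1: the image is small.* Take a maximal set of grid points in $\Omega_0$ whose $F$-images are $r_1$-separated. The set $\Phi(\Omega_0)$ is covered by $Cr^{-d}$ balls of radius $ar_1$. By Lemma 3, the maximal set has at most $C_1r^{-d}$ points, with $C_1$ independent of $T$. So $F(X\cap\Omega_0)$ is covered by $C_1r^{-d}$ balls of radius $r_1$. Color each grid point by one ball that contains its image.

*Step 2: many cells have few colors.* Choose at least $cr^{-d}$ grid-aligned cubes of side $r$ in $\Omega_0$, at mutual distance at least $r$. Call them cells. Retain each color independently with probability $\theta$. A cell with more than $1/\theta$ colors contains a retained color with probability at least $1/2$.

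Pick one point of retained color from every cell that has one. The $\Phi$-images of these points are $\lambda r$-separated, and their $F$-images lie in the retained balls. Apply Lemma 3 and take expectations. It follows that at most $2C(\theta C_1r^{-d}+\mathcal A(F))$ cells have more than $1/\theta$ colors. Fix $\theta$, independently of $T$, so that this is at most half of the cells. Then fix $T\ge s/\theta$.

*Step 3: upper bounds.* In each remaining cell, every axis-parallel grid line contains $s$ points of one color. On the cell, $F$ is within $CNh^s\le Ch$ of its Taylor polynomial of degree $s-1$. By Lagrange interpolation at those $s$ points, this polynomial varies by $O(h)$ along each line, and hence over all grid points of the cell. Its gradient is therefore $O(1)$ on the cell, and so is $\nabla F$.

These cells fill a fixed fraction of $\Omega_0$. They therefore fill a fixed fraction of some cube in a tiling of $\Omega_0$ by cubes of side between $\ell$ and $2\ell$. On that cube, (F6) applied to $\nabla F$ gives $|\partial^nF|\le C\ell^{1-n}$.

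*Step 4: the lower bound.* Suppose that $|\partial_eF|\le\eta$ at the center of this cube, for a unit vector $e$. On the concentric cube $B'$ of side $\eta\ell$, we then have $|\partial_eF|\le C\eta$. Cover $B'$ by boxes of length $cr/\eta$ along $e$ and $cr$ in the orthogonal directions. This covers $F(B')$ by $C\eta(\eta\ell/r)^d$ balls of radius $r_1$.

However, $B'$ contains $c(\eta\ell/r)^d$ grid points that are $r$-separated. For a small constant $\eta$, Lemma 3 gives $\mathcal A(F)\ge c(\eta\ell/r)^d$. This is impossible if $c_0$ is small. So the least singular value of $\nabla F$ at the center exceeds $\eta$. Since $|\partial^2F|\le C/\ell$, the claim holds on a concentric cube of side $c\ell$. ∎

### B.2 Errors in Local Geometry Are Detectable

Fix $k\ge0$ and an integer $p\ge\nu+k+d+1$. Define the polynomial
$$q_z(v)=\sum_{j=1}^{k+1}h^{2j-2}\,(Q_j^F-Q_j^\Phi)(z;v),$$
and let $|q_z|$ be the largest absolute value of its coefficients.

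**Lemma 5.** *Let $h^{1/(4p)}\le\ell\le1$, and let $B\subset\Omega_0$ be a cube of side $\asymp\ell$. Let $F$ take values in any Hilbert space, and set $\mu=\sup_{z\in B}|q_z|$. Assume that for $x,y,z\in B$ and $2\le n\le2p$,*
$$D_F\ge c|x-y|^2,\qquad|\partial^nD_F|\le C\ell^{2-n},\qquad\mu\ge h^{2k+1/2},\qquad|\nabla_zq_z|\le C\mu/\ell.$$
*Then $\mathcal A(F)\ge c'N\ell^d\mu^2$.*

*Proof.* Consider the increments
$$Z_z=h^{-\nu}\sum_{i=0}^p(-1)^i\binom pi\,Y(z+ihe_1)$$
whose points all lie in $B$. By (F4), it suffices to show two things. Their covariance matrices under $P_F$ and $P_\Phi$ have bounded operator norm, and they differ by at least $c\mu$ in at least $cN\ell^d$ entries.

*Operator norms.* The smooth part $\kappa_{\rm e}$ contributes $O(h^{2p-2\nu}\ell^{-2p})=O(h^{2k+2d+1})$ to each entry. This is both $o(\mu)$ and $o(1/N)$. The noise contributes a matrix of bounded norm.

Since $D_F$ vanishes to second order on the diagonal, $|\partial^nD_F|\le C|x-y|^{2-n}$ for all $n\le2p$. Hence
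$$|\kappa_{\rm o}(D_F)|\le C|x-y|^{2\nu},\qquad|\partial^{2p}\kappa_{\rm o}(D_F)|\le C|x-y|^{2\nu-2p}.$$
So $\kappa_{\rm o}$ contributes at most $C(1+|z-z'|/h)^{2\nu-2p}$ to entry $(z,z')$. Row sums are bounded because $2p-2\nu>d$. The same estimates hold for $\Phi$.

*Entries.* For $v\ne0$ define
$$\omega(v)=\nu\int_0^1\big(tQ_1^F(z;v)+(1-t)Q_1^\Phi(z;v)\big)^{\nu-1}dt,$$
and set $\omega(0)=0$. Let $x=z+hu$ and $y=z+hu'$ for bounded lattice vectors $u,u'$. Expanding about their midpoint gives
$$h^{-2}(D_F-D_\Phi)(x,y)=q_z(u-u')+O\big(\mu h/\ell+(h/\ell)^{2k+2}\big)=q_z(u-u')+o(\mu).$$
Integrating $\kappa_{\rm o}'$ from $D_\Phi$ to $D_F$, we obtain
$$\kappa_{\rm o}(D_F)-\kappa_{\rm o}(D_\Phi)=\beta(0)\,h^{2\nu}\big[(\omega q_z)(u-u')+o(\mu)\big].$$
For each fixed $v\in\mathbb Z^d$, the two covariances of $(Z_{z+hv},Z_z)$ therefore differ by
$$\pm\beta(0)\,\mathcal L(\omega q_z)(v)+o(\mu),$$
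uniformly in $z$ and $F$. Here $\mathcal L$ is the central difference of order $2p$ along $e_1$.

Suppose that $\mathcal L(\omega q)$ vanishes on $\mathbb Z^d$ for a nonzero polynomial $q$. Choose a lattice line parallel to $e_1$ on which $q$ is not identically zero. On this line $\omega q$ is a polynomial, so $\omega$ agrees with a rational function at all but finitely many lattice points. But $\omega(v)\sim c|v_1|^{2\nu-2}$ at both ends of the line, and $2\nu-2$ is odd. A rational function of odd degree has opposite signs at the two ends, which is a contradiction.

The forms $Q_1^F,Q_1^\Phi$ range over a compact set of positive definite forms, and $q_z/|q_z|$ ranges over a compact set of polynomials. So there is a fixed finite set of lags $v$ on which $\max_v|\mathcal L(\omega q_z)(v)|\ge c|q_z|$. Finally, the gradient bound gives $|q_z|\ge\mu/2$ on a subcube of side $c\ell$. This provides the required $cN\ell^d$ entries. ∎

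### B.3 From Feature Maps to the Posterior

**Lemma 6.** *Suppose that $\|D_F\|_{C^s}\le CN^2$ and $\mathcal A(F)\ge\Lambda$ for all $F$ in an event $\mathcal E$. Then, with $C_2$ depending only on $d$ and $\nu$,*
$$R_N(H)\ge\min\big\{2\Lambda-CN^{C_2/s},\ -\log\pi_H(\mathcal E^c)\big\}-2.$$

*Proof.* The function $\kappa(\sqrt u)$ is $\frac12$-Hölder. By (F5), there is a set $\mathcal G\subset\mathcal E$ with $\log|\mathcal G|\le CN^{C_2/s}$ such that each $F\in\mathcal E$ has some $G\in\mathcal G$ with $\|\Sigma_F-\Sigma_G\|_{\rm op}\le h^{2\nu}/N$. Since $\sigma=h^\nu$,
$$(1-1/N)\Sigma_G\preceq\Sigma_F\preceq(1+1/N)\Sigma_G.$$
So $p_F$ is at most a constant times the Gaussian density with covariance $(1+1/N)\Sigma_G$. By (F4), this inflation changes $\mathcal A(G)$ by at most $1$. Subadditivity of the square root and the Cauchy–Schwarz inequality now give
$$\int\sqrt{p_\Phi\,p^{(H)}}\le C|\mathcal G|e^{-\Lambda}+\pi_H(\mathcal E^c)^{1/2}.$$
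The claim follows from $\mathrm{KL}\ge2\mathcal A$. ∎

**Proof of Theorem 1.** Take $J$ from Lemma 1 at order $k+1$. Let $\ell=h^\epsilon$ with $\epsilon<1/(4p+2J)$. Choose $s\ge2p$ large enough for Lemma 4, and such that $s'=s-2k-2$ satisfies $N^2\ell^{s'-J-1}\le h^{2k+1}$. Let $\mathcal E=\{\|F\|_{C^s}\le N\}$. By Fernique's theorem, $\pi_H(\mathcal E^c)\le e^{-cN^2}$.

Let $F\in\mathcal E$. Either $\mathcal A(F)\ge c_0N\ell^d$, or Lemma 4 gives a cube $B$ on which the first two assumptions of Lemma 5 hold. In the second case, the functions $Q_j^F-Q_j^\Phi$ have $C^{s'}$ norm at most $CN^2$. Lemma 1 and (F6) give
$$c\le C\Big(\ell^{-J}\max_{j\le k+1}\sup_B|Q_j^F-Q_j^\Phi|+h\Big).$$
Hence $\mu\ge c\ell^Jh^{2k}\ge h^{2k+1/2}$. Applying (F6) again gives $|\nabla_zq_z|\le C(\mu/\ell+h^{2k+1})\le C\mu/\ell$, so Lemma 5 applies. In both cases,
$$\mathcal A(F)\ge cN^{1-4k/d}\,\ell^{d+2J}.$$
Now apply Lemma 6. We may take $\epsilon$ arbitrarily small and then $s$ arbitrarily large, which proves the theorem. ∎

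**Proof of Theorem 3.** We use Bernstein's inequality in Hilbert space [15]. If i.i.d. vectors have a norm with a finite exponential moment, then the average of $H$ of them deviates from its mean by a fixed $\eta>0$ with probability at most $2e^{-cH}$.

The function $D_F$ is an average of $H$ independent copies of $(f(x)-f(y))^2$. By Fernique's theorem, the inequality applies in $\mathsf H^{s+d+1}(\Omega^2)\subset C^s$. So $\mathcal E=\{\|D_F-D_\infty\|_{C^s}\le\eta\}$ satisfies $\pi_H(\mathcal E^c)\le2e^{-cH}$. For $H=\infty$ this event always holds.

The metric associated with $D_\infty$ is constant and positive definite. Almost surely, it differs from $Q_1^\Phi(0;\cdot)$. For small $\eta$ and a small fixed cube $B$, every $F\in\mathcal E$ therefore satisfies the assumptions of Lemma 5 with $k=0$ and $\ell\asymp\mu\asymp1$, uniformly in $H$. Thus $\mathcal A(F)\ge cN$ on $\mathcal E$. Apply Lemma 6 with $s>\max(C_2,2p)$. ∎

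## C Proofs of Theorem 2 and Proposition 1

We may take $\sigma=0$. Let $n=2\nu+d$, an integer. Maps into fewer than $H$ dimensions are padded with zeros.

**Lemma 7.** *Let $\Phi$ and $G$ be smooth embeddings of $\Omega$ that are isometric to order $k\ge0$. Then, uniformly over $H$ at least the output dimension of $G$,*
$$R_N(H)\le C\big(N^{1-4k/d}+\log N\big)-\log\pi_H\big(\|F-G\|_{C^n}\le1/N\big).$$

*Proof.* By (F1) and the Sobolev trace theorem, the kernels $\kappa(\sqrt{D_\Phi})$ and $\kappa(\sqrt{D_G})$ both have RKHS $\mathsf H^{n/2}(\Omega)$. Hence $cK_\Phi\preceq K_G\preceq CK_\Phi$. The tensor square of this RKHS contains $\mathsf H^n(\Omega^2)$. Projecting onto the span of the kernel sections at $X\times X$ gives, for any function $\Delta$,
$$\big\|K_\Phi^{-1/2}\Delta(X,X)K_\Phi^{-1/2}\big\|_{\rm HS}\le C\|\Delta\|_{\mathsf H^n(\Omega^2)}.\tag{1}$$

Let $D,D'$ be squared distances that are comparable to $|x-y|^2$ and bounded in $C^n$. Suppose that
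$$|\partial^i(D-D')|\le\delta\,|x-y|^{\max(2j+2-i,\,0)}\qquad(i\le n).$$
Let $\chi$ be smooth, with $\chi(u)=0$ for $|u|\le\frac12$ and $\chi(u)=1$ for $|u|\ge1$. On $X\times X$, the difference between the two kernels equals
$$\Delta=\kappa_{\rm e}(D)-\kappa_{\rm e}(D')+\chi\Big(\frac{x-y}{h}\Big)\big(\kappa_{\rm o}(D)-\kappa_{\rm o}(D')\big).$$
The first difference has $C^n$ norm $O(\delta)$. Write the second as $(D-D')\int_0^1\kappa_{\rm o}'(tD+(1-t)D')\,dt$. Including the cutoff, its derivatives of order at most $n$ are $O(\delta|x-y|^{2j-d})$, and they vanish for $|x-y|<h/2$. Thus
$$\|\Delta\|_{\mathsf H^n}^2\le C\delta^2\Big(1+\int_{h/2}^{C}r^{4j-d-1}dr\Big)\le C\delta^2\big(N^{1-4j/d}+\log N\big).\tag{2}$$

Now let $\|F-G\|_{C^n}\le1/N$. Apply (1) and (2) to $(D_F,D_G)$ with $j=0$ and $\delta=C/N$. This shows that the eigenvalues $\lambda_i$ of $K_\Phi^{-1}K_F$ lie in a fixed compact subset of $(0,\infty)$. Apply them also to $(D_G,D_\Phi)$ with $j=k$ and $\delta=C$. Together these give
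$$\mathrm{KL}(P_\Phi\|P_F)\le C\sum_i(\lambda_i-1)^2\le C\big(N^{1-4k/d}+\log N\big).$$
No constant depends on $H$. Restricting the mixture $P^{(H)}$ to these $F$ and using convexity of KL proves the claim. ∎

**Proof of Theorem 2.** If $H_0\le m_k$, let $G=\Phi$. Otherwise, let $G(x)=x$ when $k=0$, and take $G$ from Lemma 2 when $k\ge1$. In each case $G$ is an analytic immersion at $0$, so $G$ and $\Phi$ embed all small cubes. It remains to bound the prior mass in Lemma 7.

Let $g$ be a coordinate of $G$, and let $\zeta(x)=\prod_i\sin(x_i)/x_i$. For an integer $T\ge1$, let $g_T$ be the Taylor polynomial of degree $T$ of $g\zeta^{-T-1}$, and put $\psi=\zeta^{T+1}g_T$. By Cauchy's estimates, the coefficients of $g_T$ are at most $C^T$. So $\|\psi\|_{L^2(\mathbb R^d)}\le C^T$, and the spectrum of $\psi$ lies in $[-T-1,T+1]^d$.

The rational quadratic kernel has spectral density at least $ce^{-C|\xi|}$. The RKHS norm of $\psi$ is therefore at most $C_3^T$. Moreover, $\psi-g$ vanishes to order $T$ at $0$ and is at most $C^T$ on a fixed complex polydisc. By the Schwarz lemma, it is at most $(C_4\rho)^T$ on the polydisc of radius $2\rho$. The constants $C_3,C_4$ do not depend on $\rho$.

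Take $T=\lceil\epsilon'\log N\rceil$, with $\epsilon'$ so small that $C_3^{2T}\le CN^\epsilon$. Then take $\rho_0$ so small that $(C_4\rho_0)^T\le N^{-2}$. Cauchy's estimates give $\|\psi-g\|_{C^n(\Omega)}=o(1/N)$.

We now require each hidden unit to lie within $1/(2N)$ of its target in $C^n$. The targets are $\sqrt H\psi$ for the coordinates of $G$, and zero for the other units. This implies $\|F-G\|_{C^n}\le1/N$. By (F5) with $s$ large, the $H$ centered balls have joint probability at least $e^{-CHN^\epsilon}$. By the Cameron–Martin inequality, each of the boundedly many shifts reduces the log probability by at most $HC_3^{2T}/2\le CHN^\epsilon$. Lemma 7 completes the proof. ∎

**Proof of Proposition 1.** For part 1, fix $\epsilon>0$ and take $s$ large. By (F5), the set $\{\|\Phi\|_{C^s}\le N\}$ is covered by $\exp(N^{\epsilon/2})$ sets of $C^n$ diameter $1/N$. The probability that $\Phi$ lies in one of them whose prior mass is below $\exp(-N^\epsilon)$ is summable in $N$. Apply the Borel–Cantelli lemma, followed by Lemma 7 with $G=\Phi$ and $k=d$.

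For part 2, the proof of Thm. 1 at fixed $\epsilon$ only requires hidden units with $C^s$ paths for one finite $s$. For the upper bound we use Günther's theorem [16]: every closed smooth Riemannian $d$-manifold has a smooth isometric embedding in dimension $\max\{d(d+5)/2,\ d(d+3)/2+5\}$. Extending $Q_1^\Phi$ from $\Omega$ to a torus gives a smooth embedding $G$ that is isometric to $\Phi$ to order 1. Its coordinates lie in the Matérn RKHS on $\Omega$. The claim follows from (F5), the Cameron–Martin inequality, and Lemma 7. ∎

## D Proof of Lemma 2

We follow the classical plan of solving the constraints on a hyperplane and then applying the Cauchy–Kovalevskaya theorem.

Write $x=(x',t)$ with $t=x_d$, and translate so that $\Phi(0)=0$. Give the coordinates of $x'$ weight 1, and give $t$ weight 2. Let $\mathcal I$ be the set of multi-indices $b=(\alpha,i)$ of weight $|\alpha|+2i\le2k$. It has $m_k+1$ elements. Almost surely, the $m_k$ vectors $\partial^b\Phi(0)$, $b\in\mathcal I\setminus\{0\}$, are linearly independent.

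Our unknown is $U=(G,a)$, with $G$ valued in $\mathbb R^{m_k}$ and $a$ scalar. Put $\bar U=(G,1)$ and
$$W_U(x,y)=\langle G(x),G(y)\rangle+a(x)+a(y)-\langle\Phi(x),\Phi(y)\rangle.$$
Write $W\equiv0$ if $W=O(|x-y|^{2k+1})$. If $W_U\equiv0$, then $D_G-D_\Phi=-2W_U$, so $G$ is isometric to $\Phi$ to order $k$. The linearization of $W_U$ is
$$L_Uu=\langle u(x),\bar U(y)\rangle+\langle\bar U(x),u(y)\rangle.$$
Call $U$ *regular* if its frame $\{\partial^b\bar U\}_{b\in\mathcal I}$ is a basis at $0$.

**Step 1: the equations are triangular.** For a polynomial $\Gamma(\xi,\eta)$, let $\Gamma[W]=\Gamma(\partial_x,\partial_y)W|_{y=x}$. Multiplying $\Gamma$ by $\xi_l+\eta_l$ differentiates $\Gamma[W]$ in $x_l$. Define the *order* of $\Gamma$ as its degree in $\xi-\eta$, when it is written in the variables $\xi\pm\eta$. Orders add under multiplication, and symmetric polynomials have even order.

Let $\mathcal M$ be the space of symmetric polynomials of order at most $2k$. A symmetric $W$ satisfies $W\equiv0$ if and only if $\Gamma[W]=0$ for all $\Gamma\in\mathcal M$. For $b=(\alpha,i)\in\mathcal I$, define
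$$\Gamma_{j,b}=\begin{cases}(\xi_d\eta_d)^i(\xi_d+\eta_d)^{j-i-1}(\xi_d\eta'^\alpha+\eta_d\xi'^\alpha),&j>i,\\[2pt](\xi_d\eta_d)^i(\eta'^\alpha+\xi'^\alpha),&j=i,\ |\alpha|\text{ even}.\end{cases}$$
These polynomials are symmetric and have order at most $2k+1$, so they lie in $\mathcal M$.

They generate $\mathcal M$ over $\mathbb R[\xi'+\eta']$. To see this, it suffices to consider $\Gamma\in\mathcal M$ homogeneous in $(\xi_d,\eta_d)$. Let $\varphi(\xi',\eta')\xi_d^j\eta_d^i$ be its term with the largest $j$. By symmetry, $j\ge i$ and $(\xi_d\eta_d)^i$ divides $\Gamma$. The quotient has order at most $2k-2i$, and hence so does $\varphi$. So $\varphi$ is a combination over $\mathbb R[\xi'+\eta']$ of the $\eta'^\alpha$ with $(\alpha,i)\in\mathcal I$. If $j=i$, then $\varphi$ is symmetric and is a combination of the $\eta'^\alpha+\xi'^\alpha$ with $|\alpha|$ even. Subtracting the corresponding generators removes this term, and we conclude by induction on $j$.

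Therefore $W\equiv0$ holds as a series in $t$ if and only if $\Gamma_{j,b}[W]|_{t=0}=0$ for all generators. Call these the equations of *level* $j$. They involve only $U_0,\dots,U_j$, where $U_j=\partial_t^jU|_{t=0}$.

Let $U$ be regular, and set $v_{j,b}=\langle u_j,\partial^b\bar U|_{t=0}\rangle$. These functions can be prescribed freely, and they determine $u_j$. At $t=0$, the Leibniz rule gives
$$\Gamma_{j,b}[L_Uu]=\begin{cases}2v_{j,b}+\text{terms in }u_0,\dots,u_{j-1},&j>i,\\[2pt]4v_{j,b}+\text{derivatives of }v_{j,(\alpha',j)}\text{ with }|\alpha'|<|\alpha|,&j=i.\end{cases}$$
Set to zero those $v_{j,b}$ that have no generator. For any symmetric $E$, we can then solve $L_Uu\equiv E$ level by level, using only differentiation and the inverse of the frame matrix.

**Step 2: there is a regular formal solution.** Let $\Pi$ be the orthogonal projection onto the span of the vectors $\partial^b\Phi(0)$, $b\in\mathcal I$. Identify this span with $\mathbb R^{m_k}$, and start from the regular map $U=(\Pi\Phi,0)$. Every monomial of $\Phi-\Pi\Phi$ has weight at least $2k+1$, so every monomial of $W_U$ has weight at least $4k+2$.

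Let $V$ consist of the terms of $U$ of weight at most $2k$. Then $\bar V=\sum_{b\in\mathcal I}c_bx^b$ for a basis $\{c_b\}$. With $u^b=\langle u,c_b\rangle$, we have
$$L_Vu=\sum_{b\in\mathcal I}\big(u^b(x)\,y^b+x^b\,u^b(y)\big).$$

Suppose that $W_U\equiv E$ up to terms of higher weight, where $E$ is symmetric and homogeneous of weight $w\ge4k+2$. By Step 1, we can solve $L_Vu\equiv-E$. The relation $\equiv$ respects weights, so we may keep only the part of $u^b$ of weight $w-\mathrm{wt}(b)\ge w-2k$.

The other new terms in $W_{U+u}$ pair $u$ with $\bar U-\bar V$ or with itself. They have weight at least $(w-2k)+(2k+1)>w$. The correction does not change $V$. Iterating produces a regular formal power series solution.

**Step 3: the levels $j\le k$ have an analytic solution.** If $d=1$, Step 2 already provides one. In general, these levels form a quadratic differential system $\mathcal D(\mathbf U)=0$ for $\mathbf U=(U_0,\dots,U_k)$ in the variables $x'$. By Step 1, its linearization has a right inverse $\mathcal R_{\mathbf U}$ that is a differential operator. The coefficients of $\mathcal R_{\mathbf U}$ are rational in finitely many derivatives of $\mathbf U$, with powers of the frame determinant as denominators.

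Truncate the formal solution to a polynomial $\mathbf U^0$ with $\mathcal D(\mathbf U^0)=O(|x'|^M)$. Run Newton's iteration
$$\mathbf U^{l+1}=\mathbf U^l-\mathcal R_{\mathbf U^l}\mathcal D(\mathbf U^l).$$
Let $e_l$ be the supremum of $|\mathcal D(\mathbf U^l)|$ on the complex polydisc of radius $r(1+2^{-l})/2$.

Suppose that the finitely many relevant derivatives of $\mathbf U^l$ stay in a fixed small neighborhood of their initial values at $0$. By Cauchy's estimates, the same derivatives of the correction are at most $C(2^l/r)^\gamma e_l$ on the next polydisc. Since $\mathcal D$ is quadratic,
$$e_{l+1}\le C(2^l/r)^{2\gamma}e_l^2.$$
Here $C$ and $\gamma$ do not depend on $M$ or $r$. Take $M>2\gamma+1$, and then take $r$ small. By induction, $e_l\le(r2^{-l})^{2\gamma+1}$ and the corrections sum to $O(r^{\gamma+1})$, so the supposition persists. The iterates converge to a regular real-analytic solution.

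**Step 4: the solution extends off the hyperplane.** For $j>k$, there is one equation of level $j$ for each $b\in\mathcal I$. It expresses $2\langle U_j,\partial^b\bar U\rangle$ in terms of $x'$ and derivatives of $U_0,\dots,U_{j-1}$. These equations determine analytic functions $U_j$ on a common neighborhood. The formal series $U=\sum_jU_jt^j/j!$ then satisfies $W_U\equiv0$.

To prove that it converges, define for each $b=(\alpha,i)\in\mathcal I$
$$\tilde\Gamma_b=(\xi_d\eta'-\eta_d\xi')^\alpha\,(\xi_d\eta_d)^i\,(\xi_d+\eta_d)^{2k-|\alpha|-i}\,\big(\xi_d+(-1)^{|\alpha|}\eta_d\big).$$
Each factor $\xi_d\eta_l-\eta_d\xi_l$ has order one. So $\tilde\Gamma_b$ is symmetric with order at most $2k+1$, and it lies in $\mathcal M$. It has degree $2k+1$ in each of $\xi$ and $\eta$, and its only term containing $\xi_d^{2k+1}$ is $\xi_d^{2k+1}\eta^b$.

The equations $\tilde\Gamma_b[W_U]=0$ therefore express $2\langle\partial_t^{2k+1}U,\partial^b\bar U\rangle$ as analytic functions of $x$ and of the other derivatives of $U$ of order at most $2k+1$. After inverting the frame matrix, this is a system in Cauchy–Kovalevskaya form. It has an analytic solution with initial data $U_0,\dots,U_{2k}$. The system determines the expansion in $t$ uniquely, so this solution is the sum of our formal series. Hence $W_U\equiv0$ near the origin. ∎
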